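# Almost Sure Convergence of a Stochastic Trust-Region Method with Inexact Restoration and Gradient Samples of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** The stochastic inexact restoration trust-region method (SIRTR) is known to drive the gradient of a smooth finite sum to zero almost surely if two gradient estimates are accurate to the order of the trust-region radius with joint probability above one half. We remove this requirement through two changes: the gradient sample is kept after a successful iteration, and the model gradient is clipped at a multiple of the radius. For losses that are bounded below and have Lipschitz gradients, the modified method drives the gradient to zero almost surely with uniform gradient samples of any fixed size, including one. For unbiased estimates with variance at most $\sigma^2$, the total number of iterations at which the gradient norm exceeds $\epsilon$ is $O(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ with high probability. Neither change suffices alone. For the unmodified method, we bound the asymptotic gradient norm by the conditional median of the gradient error, with the best possible constant. As in SIRTR, function values are exact after a bounded number of successful iterations, so the savings concern gradient evaluations.

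**Keywords:** trust-region methods; inexact restoration; subsampling; almost sure convergence

**MSC:** 65K05; 90C30; 90C15

## 1. Introduction

Fitting a model to a data set of $N$ examples usually amounts to solving

$$\min_{x\in\mathbb R^n} f_N(x)=\frac1N\sum_{i=1}^N\phi_i(x),\tag{1}$$

where the losses $\phi_i$ are smooth and possibly nonconvex. For large $N$, the function and its gradient are replaced by averages over subsets of the data.

Trust-region methods with random models [1,2] select the step length by comparing actual and predicted reductions. Their theory rests on a requirement of the form

$$\mathbb P\big(\|d_k-\nabla f_N(x_k)\|\le\nu\delta_k\mid\mathcal F_{k-1}\big)\ge\pi,\tag{2}$$

where $d_k$ is the gradient estimate, $\delta_k$ is the radius and $\mathcal F_{k-1}$ is the history. Since $\delta_k\to0$, enforcing (2) makes the gradient sample grow, in general up to the whole data set. The usual threshold for $\pi$ is $1/2$. Smaller values are allowed if the radius update is tuned to $\pi$ [3,4], and direct search can fail below its analogous threshold [5]. If a constant is added to $\nu\delta_k$, the available results guarantee stationarity only up to a multiple of that constant [4,6]. Fixed sample sizes are known to suffice when the radius is governed by prescribed parameters, possibly with momentum or variance reduction [7–9], and for over-parameterized models [10].

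The method SIRTR was introduced in [11]. It treats the size of the function sample as a variable constrained to equal $N$, and tests trial points with a merit function that includes the infeasibility. Bellavia, Morini and Rebegoldi ([12], Theorem 3) proved that $\nabla f_N(x_k)\to0$ almost surely. They assume (2) both for the model gradient and for the gradient of the sampled function, with conditionally independent events of joint probability above $1/2$. Their theorem does not cover the cheaper of their two implementations, and they raise the question of replacing these requirements, for example by variance reduction.

We answer this question for losses that are bounded below and have Lipschitz gradients.

- If the gradient sample is retained after successful iterations and the model gradient is clipped, condition (2) can be deleted. We obtain $\nabla f_N(x_k)\to0$ almost surely whenever each new estimate is unbiased and its error has a bounded moment of some order $q>1$ (Theorem 2). One component gradient per iteration suffices (Corollary 1).
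- In the same setting, we bound the number of all iterations with gradient norm above $\epsilon$. No problem constant has to be known. For $q=2$, the order $\sigma^2\epsilon^{-4}$ matches the lower bound of [13] for general unbiased estimates.
- For the original acceptance test, we prove sharp bounds on $\limsup_k\|\nabla f_N(x_k)\|$, with and without retention (Theorems 3 and 4). The latter contains the theorem of [12] and gives convergence with the SAGA estimator [14].

To our knowledge, Theorem 2 is the first result of this type for a trust-region method whose radius is driven by an acceptance test and whose gradient noise does not vanish. Several ingredients come from derivative-free optimization. Retention acts like the extrapolation step of [15,16], clipping produces the sufficient decrease test of direct search [17], and all non-stationary iterations are counted in [18]. We claim no advantage in total cost over stochastic gradient methods, which need no function values.

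Section 2 describes the method and Section 3 analyzes it. Section 4 gives examples showing that the results are sharp, and Section 5 concludes.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\mathbb 1_A$ for the indicator of an event $A$. For nonempty $I\subseteq\{1,\dots,N\}$, we set $f_I=|I|^{-1}\sum_{i\in I}\phi_i$. Throughout, $u_k=\nabla f_N(x_k)$. Random variables and their realizations share the same symbol. The $\sigma$-algebra $\mathcal F_{k-1}$ is generated by everything computed before iteration $k$, and $\mathbb E_k=\mathbb E(\,\cdot\mid\mathcal F_{k-1})$. A constant is a number that does not depend on the realization.

## 2. The Method

The infeasibility of a sample size is measured by a function $h$.

**Assumption 1.** *The function $h:\{1,\dots,N\}\to\mathbb R$ satisfies $h(N)=0$, and $\underline h\le h(M)\le\overline h$ for $M<N$, where $\underline h,\overline h>0$.*

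Algorithm 1 is SIRTR with an arbitrary gradient estimate $d_k$ and one extra parameter $\kappa$. The value $F_k$ is the stored function estimate at $x_k$.

---

**Algorithm 1** SIRTR with clipping parameter $\kappa$

Choose $x_0\in\mathbb R^n$, $N_0\in\{1,\dots,N\}$, $\eta_1,\theta_0,r\in(0,1)$, $\gamma>1$, $\mu,\eta_2>0$, $0<\delta_0<\delta_{\max}$ and $\kappa\in[\eta_2,\infty]$. Set $F_0=f_J(x_0)$ for some $J$ with $|J|=N_0$. For $k=0,1,\dots$:

1. **Reference sample size.** If $k=0$ or iteration $k-1$ was successful, choose $\widetilde N_{k+1}\in\{N_k,\dots,N\}$ with $h(\widetilde N_{k+1})\le rh(N_k)$. Otherwise set $\widetilde N_{k+1}=\widetilde N_k$. Let $H_k=h(N_k)-h(\widetilde N_{k+1})$.

2. **Trial sample size.** If $N_k=N$, set $N^t_{k+1}=N$. Otherwise choose $N^t_{k+1}$ with $h(N^t_{k+1})-h(\widetilde N_{k+1})\le\mu\delta_k^2$. Choose any $J_k$ with $|J_k|=N^t_{k+1}$.

3. **Trust-region model.** Obtain $d_k\in\mathbb R^n$ and set
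$$g_k=\min\Big\{1,\frac{\kappa\delta_k}{\|d_k\|}\Big\}d_k,\qquad p_k=-\delta_k\frac{d_k}{\|d_k\|},\qquad m_k=f_{J_k}(x_k)-\delta_k\|g_k\|,$$
with $g_k=p_k=0$ if $d_k=0$.

4. **Penalty parameter.** Let $\mathrm{Pred}_k(\theta)=\theta(F_k-m_k)+(1-\theta)H_k$. Let $\theta_{k+1}$ be the largest $\theta\in(0,\theta_k]$ with $\mathrm{Pred}_k(\theta)\ge\eta_1H_k$.

5. **Acceptance test.** Let
$$\mathrm{Ared}_k=\theta_{k+1}\big(F_k-f_{J_k}(x_k+p_k)\big)+(1-\theta_{k+1})\big(h(N_k)-h(N^t_{k+1})\big).$$
The iteration is *successful* if $\mathrm{Ared}_k\ge\eta_1\mathrm{Pred}_k(\theta_{k+1})$ and $\|g_k\|\ge\eta_2\delta_k$. In that case set
$$x_{k+1}=x_k+p_k,\quad N_{k+1}=N^t_{k+1},\quad F_{k+1}=f_{J_k}(x_{k+1}),\quad\delta_{k+1}=\min\{\gamma\delta_k,\delta_{\max}\}.$$
Otherwise keep $x_k$, $N_k$ and $F_k$, and set $\delta_{k+1}=\delta_k/\gamma$.

---

The choice $\kappa=\infty$, $d_k=\nabla f_{I_k}(x_k)$ gives the method of [11,12]. A finite $\kappa$ changes the predicted reduction but not the trial step.

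Since $H_k$ is unchanged after an unsuccessful iteration, $H_k\ge(1-r)h(N_k)$ for all $k$. Let $T=\inf\{k:N_k=N\}$, which may be infinite. For $k<T$ we have $\mathrm{Pred}_k(0)=H_k>\eta_1H_k$, so Step 4 is well defined and

$$\mathrm{Pred}_k(\theta_{k+1})\ge\eta_1(1-r)\underline h.\tag{3}$$

For $k\ge T$ we have $N_k=N$, $F_k=f_N(x_k)$, $H_k=0$ and $\theta_{k+1}=\theta_k$. Because $\kappa\ge\eta_2$, the conditions $\|g_k\|\ge\eta_2\delta_k$ and $\|d_k\|\ge\eta_2\delta_k$ are always equivalent. Hence an iteration $k\ge T$ is successful if and only if

$$f_N(x_k)-f_N(x_k+p_k)\ge\eta_1\delta_k\|g_k\|\quad\text{and}\quad\|d_k\|\ge\eta_2\delta_k.\tag{4}$$

We call iteration $k$ *fresh* if $k=0$ or iteration $k-1$ was unsuccessful, and denote the set of fresh iterations by $\mathcal R$. *Retention* means that a new gradient sample is drawn only at fresh iterations. A successful iteration is *capped* if $\gamma\delta_k>\delta_{\max}$.

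## 3. Convergence Analysis

For $a>0$, define

$$\mathcal N(a)=\#\{k:\|u_k\|>a\},\qquad\mathcal U(a)=\#\{k\text{ unsuccessful}:\|u_k\|>a\}.$$

Then $u_k\to0$ exactly when $\mathcal N(a)$ is finite for every $a>0$. Our goal is to bound $\mathcal N$.

### 3.1. Preliminary Results

The results of this subsection hold for every realization and arbitrary vectors $d_k$.

**Assumption 2.** *Each $\phi_i$ is continuously differentiable and bounded below by $f_{low}$ on $\mathbb R^n$. The gradient $\nabla f_N$ is Lipschitz continuous with constant $L>0$.*

Assumptions 1 and 2 are weaker than Assumptions 1–3 of [12]. In particular, we assume no upper bound on the losses. The first lemma adapts the Lyapunov argument of [11].

**Lemma 1.** *Let Assumptions 1 and 2 hold. There are constants $K$ and $D$ with the following properties.*

*(i) At most $K$ iterations $k<T$ are successful, and $f_N(x_k)-f_{low}\le D$ for all $k$.*

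*(ii) We have*
$$\sum_{\substack{k\ge T\\ \text{successful}}}\delta_k^2\le\frac{D}{\eta_1\eta_2},\qquad\sum_{\substack{k\ge T\\ \text{unsuccessful}}}\delta_k^2\le\frac{\gamma^2\delta_{\max}^2}{\gamma^2-1}+\frac{\gamma^2D}{\eta_1\eta_2}.$$

*(iii) The series $\sum_k\delta_k^2$ is bounded by a constant, and at most $B_0=K+\gamma^2D/(\eta_1\eta_2\delta_{\max}^2)$ iterations are capped.*

**Proof.** (i) Let $\psi_k=\theta_k\big(F_k-f_{low}+\overline h-h(N_k)\big)+h(N_k)$. The factor multiplying $\theta_k$ is non-negative and $\theta_{k+1}\le\theta_k$. Thus $\psi_k$ is non-negative and non-increasing, and $\psi_{k+1}\le\psi_k-\mathrm{Ared}_k$ at successful iterations. By (3), we may take
$$K=\frac{\max_i\phi_i(x_0)-f_{low}+\overline h}{\eta_1^2(1-r)\underline h}.$$
It follows that $\|x_k-x_0\|\le K\delta_{\max}$ for $k\le T$. The function $f_N$ is bounded on this ball, and $f_N(x_k)$ is non-increasing for $k\ge T$ by (4). This gives $D$.

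(ii) A successful iteration $k\ge T$ reduces $f_N$ by at least $\eta_1\eta_2\delta_k^2$, which proves the first bound. The difference $\delta_{k+1}^2-\delta_k^2$ is at most $(\gamma^2-1)\delta_k^2$ at successful iterations and equals $-(1-\gamma^{-2})\delta_k^2$ otherwise. Summing from $T$ proves the second bound.

(iii) The unsuccessful iterations before $T$ form at most $K+1$ blocks of consecutive indices, and the radius decreases geometrically within each block. Together with (i) and (ii), this bounds the series. A capped iteration has $\delta_k>\delta_{\max}/\gamma$, which gives $B_0$. □

Any constant with the property in (i) can serve as $D$. Examples are $f_N(x_0)-f_{low}$ if $N_0=N$, and $f_{up}-f_{low}$ if the upper bound $f_{up}$ of [12] is available.

Set $(\eta,\bar\kappa)=(0,\kappa)$ if $\kappa<\infty$, and $(\eta,\bar\kappa)=(\eta_1,0)$ if $\kappa=\infty$. In both cases,

$$\eta_1\|g_k\|\le\eta\|d_k\|+\eta_1\bar\kappa\delta_k.\tag{5}$$

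We measure the usefulness of an estimate $d$ of a gradient $u$ by

$$Q(u,d)=\frac{(u^Td-\eta\|d\|^2)_+}{\|u\|+\|d\|},\qquad Q(0,0)=0,$$

and write $Q_k=Q(u_k,d_k)$. We also set $c=\max\{1,\eta_1/(1-\eta_1)\}$.

**Lemma 2.** *For all $u,d,u',d'\in\mathbb R^n$:*

*(i) $Q(u,d)\le\min\{\|u\|,\|d\|\}$;*

*(ii) $|Q(u,d)-Q(u',d')|\le4(\|u-u'\|+\|d-d'\|)$;*

*(iii) $Q(u,d)\ge\frac{1-\eta_1}{3}\big(\|u\|-c\|d-u\|\big)$.*

**Proof.** Item (i) follows from $u^Td\le\|u\|\|d\|$.

For (ii), write the two values as $P/s$ and $P'/s'$, where $s=\|u\|+\|d\|$ and $s'=\|u'\|+\|d'\|$. Let $\rho=\|u-u'\|+\|d-d'\|$. We may assume $s\ge s'>0$, since the case $s'=0$ follows from (i). Then $|P-P'|\le s\rho+2\eta s\rho\le3s\rho$, while $s-s'\le\rho$ and $P'/s'\le s$. Therefore
$$\Big|\frac Ps-\frac{P'}{s'}\Big|\le\frac{|P-P'|}{s}+\frac{P'}{s'}\cdot\frac{s-s'}{s}\le4\rho.$$

For (iii), let $s=\|u\|$ and $t=\|d-u\|$. We may assume $s>ct$. Since $\eta\le\eta_1$,
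$$u^Td-\eta\|d\|^2\ge(1-\eta_1)s^2-|1-2\eta_1|st-\eta_1t^2.$$
The right side equals $(s-t)((1-\eta_1)s+\eta_1t)$ if $\eta_1\le1/2$, and $(s+t)((1-\eta_1)s-\eta_1t)$ otherwise. In both cases it is at least $(1-\eta_1)s(s-ct)$. Finally, $\|u\|+\|d\|\le2s+t\le3s$. □

The next lemma shows that a rejected step certifies a small value of $Q_k$. It requires no accuracy of the function sample $J_k$.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and set $c_1=\max\{\eta_2,L/2+\eta_1\bar\kappa\}$. There is a constant $\bar\delta\in(0,\delta_{\max}/\sqrt{K+1}]$ such that $Q_k\le c_1\delta_k$ at every unsuccessful iteration with $k\ge T$ or $\delta_k\le\bar\delta$.*

**Proof.** Suppose that $Q_k>c_1\delta_k$. We show that the iteration is successful. By Lemma 2(i), $\|d_k\|>\eta_2\delta_k$.

If $k\ge T$, the descent lemma and (5) give
$$f_N(x_k)-f_N(x_k+p_k)-\eta_1\delta_k\|g_k\|\ge\delta_k\Big(\frac{u_k^Td_k-\eta\|d_k\|^2}{\|d_k\|}-\Big(\frac L2+\eta_1\bar\kappa\Big)\delta_k\Big)>0.$$
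Hence (4) holds.

If $k<T$, let $G$ bound all $\|\nabla\phi_i\|$ on the ball of center $x_0$ and radius $(K+1)\delta_{\max}$. This ball contains $x_k$ and $x_k+p_k$. From $Q_k>0$ we get $\eta\|d_k\|\le\|u_k\|\le G$, so (5) yields $\|g_k\|\le\bar g:=G/\eta_1+\bar\kappa\delta_{\max}$. By Step 2,
$$\begin{aligned}\mathrm{Ared}_k-\mathrm{Pred}_k(\theta_{k+1})&=\theta_{k+1}\big(m_k-f_{J_k}(x_k+p_k)\big)+(1-\theta_{k+1})\big(h(\widetilde N_{k+1})-h(N^t_{k+1})\big)\\&\ge-(G+\bar g)\delta_k-\mu\delta_k^2.\end{aligned}$$
By (3), the iteration is successful if $\delta_k\le\bar\delta$, provided that $\bar\delta$ is chosen with $(G+\bar g)\bar\delta+\mu\bar\delta^2\le\eta_1(1-\eta_1)(1-r)\underline h$. □

Finally, it is enough to count unsuccessful iterations.

**Lemma 4.** *Let Assumptions 1 and 2 hold, and set $\lambda=\sqrt\gamma$. For $a>0$ and $\tau\in(0,1]$,*
$$\mathcal N(a+\tau)\le3\,\mathcal U(a)+A_1\tau^{-2}+B_1,$$
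*where*
$$A_1=\frac{\gamma L^2D}{(\lambda-1)^2\eta_1\eta_2},\qquad B_1=2B_0+K+\log_\lambda\max\Big\{1,\frac{\lambda-1}{L\delta_0}\Big\}.$$
*In particular, $\mathcal U(a)<\infty$ implies $\limsup_k\|u_k\|\le a$.*

**Proof.** Let $\bar z=1/(\lambda-1)$, and define
$$z_k=\frac{\min\{(\|u_k\|-a)_+,\tau\}}{L\delta_k},\qquad y_k=\max\{z_k,\bar z\}.$$
At an unsuccessful iteration $y_{k+1}\le\lambda^2y_k$, and $y_{k+1}=y_k$ if in addition $\|u_k\|\le a$.

At a successful iteration, $\|u_{k+1}-u_k\|\le L\delta_k$ gives
$$z_{k+1}\le(z_k+1)\frac{\delta_k}{\delta_{k+1}}\le\lambda y_k\frac{\delta_k}{\delta_{k+1}}.$$
If the iteration is capped, then $y_{k+1}\le\lambda y_k$. Otherwise $y_{k+1}\le\max\{y_k/\lambda,\bar z\}\le y_k$, and $y_{k+1}\le y_k/\lambda$ whenever $z_k\ge\lambda\bar z$.

Let $S$ count the successful iterations that are not capped and have $z_k\ge\lambda\bar z$. Since $y_k\ge\bar z$ for all $k$ and $z_0\le1/(L\delta_0)$, multiplying the above inequalities gives
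$$S\le2\,\mathcal U(a)+B_0+\log_\lambda\max\Big\{1,\frac{\lambda-1}{L\delta_0}\Big\}.$$

An iteration with $\|u_k\|>a+\tau$ has $z_k=\tau/(L\delta_k)$. It is therefore unsuccessful, or capped, or counted by $S$, or successful with $\delta_k>\tau/(L\lambda\bar z)$. By Lemma 1, there are at most $K+A_1\tau^{-2}$ iterations of the last kind. Adding the four counts proves the claim. □

### 3.2. Novel Convergence Results

We formalize retention as follows.

**Assumption 3.** *There is a constant $L_d\ge0$ such that $\|d_{k+1}-d_k\|\le L_d\|x_{k+1}-x_k\|$ whenever iteration $k$ is successful.*

This holds if the gradient sample is kept after a success and every $\nabla\phi_i$ is $L_d$-Lipschitz. It holds with $L_d=0$ if the vector $d_k$ itself is kept.

Under Assumption 3, a useful estimate keeps succeeding until the radius is comparable with its value of $Q$, however small the radius was when it was drawn. Since the radii are square summable, this gives a deterministic bound on the fresh estimates.

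**Theorem 1.** *Let Assumptions 1–3 hold. For every realization and every $\tau>0$,*
$$\sum_{k\in\mathcal R}\min\{Q_k/\tau,1\}^2\le A_2\tau^{-2}+B_2,$$
*where*
$$A_2=\Big(c_1+\frac{4(L+L_d)}{\gamma-1}\Big)^2\Big(\frac{2\gamma^2\delta_{\max}^2}{\gamma^2-1}+\frac{\gamma^2D}{\eta_1\eta_2}\Big),\qquad B_2=B_0+(K+1)\Big(1+\log_\gamma\frac{\delta_{\max}}{\bar\delta}\Big).$$

**Proof.** For $j\in\mathcal R$, let $\ell\ge j$ be the first unsuccessful iteration. It exists because $\delta_k\to0$ and successful iterations do not reduce the radius. The *runs* $\{j,\dots,\ell\}$ partition the iterations.

Call a run *exceptional* if it contains a capped iteration, or if $\ell<T$ and $\delta_\ell>\bar\delta$. Call it *regular* otherwise. There are at most $K+1$ blocks of unsuccessful iterations before $T$, and each contains at most $1+\log_\gamma(\delta_{\max}/\bar\delta)$ radii above $\bar\delta$. Hence at most $B_2$ runs are exceptional, and each contributes at most $1$ to the sum.

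In a regular run, $\delta_i=\gamma^{i-\ell}\delta_\ell$ for $j\le i\le\ell$, so
$$\sum_{i=j}^{\ell-1}\|x_{i+1}-x_i\|\le\frac{\delta_\ell}{\gamma-1}.\tag{6}$$
Lemma 2(ii), Assumption 3 and Lemma 3 then give
$$Q_j\le Q_\ell+\frac{4(L+L_d)}{\gamma-1}\delta_\ell\le\Big(c_1+\frac{4(L+L_d)}{\gamma-1}\Big)\delta_\ell.$$

It remains to sum $\delta_\ell^2$ over the regular runs. Those with $\ell\ge T$ are covered by Lemma 1(ii). Those with $\ell<T$ have $\delta_\ell\le\bar\delta$. Summing geometrically in each block, they contribute at most
$$\frac{(K+1)\gamma^2\bar\delta^2}{\gamma^2-1}\le\frac{\gamma^2\delta_{\max}^2}{\gamma^2-1}.\qquad\square$$

**Lemma 5.** *Let Assumptions 1–3 hold, $\tau>0$ and $\alpha\in(0,1]$. Let $\mathcal E_k\in\mathcal F_{k-1}$ be events contained in $\{k\in\mathcal R\}$ such that $\mathbb E_k[\min\{Q_k/\tau,1\}^2]\ge\alpha$ on $\mathcal E_k$. Then, for every $\beta\in(0,1)$, with probability at least $1-\beta$,*
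$$\sum_k\mathbb 1_{\mathcal E_k}\le\frac2\alpha\Big(A_2\tau^{-2}+B_2+\ln\frac1\beta\Big).$$
*In particular, the sum is almost surely finite.*

**Proof.** Let $Y_k=\min\{Q_k/\tau,1\}^2$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_k[e^{-Y_k}]\le e^{-\alpha/2}$ on $\mathcal E_k$. Thus $\exp\big(\sum_{j\le k}\mathbb 1_{\mathcal E_j}(\alpha/2-Y_j)\big)$ is a supermartingale with mean at most one. By Theorem 1 and monotone convergence,
$$\mathbb E\exp\Big(\frac\alpha2\sum_k\mathbb 1_{\mathcal E_k}\Big)\le\exp(A_2\tau^{-2}+B_2).$$
Markov's inequality completes the proof. □

In place of (2) we use a standard noise model, in which the error need not decrease.

**Assumption 4.** *There are constants $q\in(1,2]$ and $\sigma\ge0$ such that, on $\{k\in\mathcal R\}$,*
$$\mathbb E_k[d_k]=u_k,\qquad\mathbb E_k\|d_k-u_k\|^q\le\sigma^q.$$

**Theorem 2.** *Let Assumptions 1–4 hold and let $\kappa<\infty$. Then*
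$$\mathbb P\Big(\lim_{k\to\infty}\|\nabla f_N(x_k)\|=0\Big)=1.$$
*Moreover, for all $\epsilon\in(0,1]$ and $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\#\{k:\|\nabla f_N(x_k)\|>\epsilon\}\le6\Big(2+\frac{2\sigma}{\epsilon}\Big)^{\frac q{q-1}}\Big(\frac A{\epsilon^2}+B+\ln\frac1\beta\Big),\tag{7}$$
*where $A=4(A_1+A_2)$ and $B=B_1+B_2$.*

**Proof.** Let $\tau=\epsilon/2$, $q'=q/(q-1)\ge2$ and $\mathcal E_k=\{k\in\mathcal R,\ \|u_k\|>\tau\}$. On $\mathcal E_k$, set $Z_k=Q_k/\|u_k\|$. By Lemma 2(i), $Z_k\le\min\{Q_k/\tau,1\}$.

Since $\eta=0$, we have $u_k^Td_k\le\|u_k\|Z_k(\|u_k\|+\|d_k\|)$. Unbiasedness and the inequalities of Hölder and Minkowski give
$$\|u_k\|^2=\mathbb E_k[u_k^Td_k]\le\|u_k\|\,\big(\mathbb E_k[Z_k^{q'}]\big)^{1/q'}\,(2\|u_k\|+\sigma).\tag{8}$$
Because $0\le Z_k\le1$, it follows that on $\mathcal E_k$
$$\mathbb E_k[Z_k^2]\ge\mathbb E_k[Z_k^{q'}]\ge\alpha:=(2+\sigma/\tau)^{-q'}.$$
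Hence Lemma 5 applies.

Every unsuccessful iteration is followed by a fresh one at the same point, so $\mathcal U(\tau)\le\sum_k\mathbb 1_{\mathcal E_k}$. Lemma 4 with $a=\tau$ shows that, with probability at least $1-\beta$,
$$\mathcal N(\epsilon)\le\frac6\alpha\Big(A_2\tau^{-2}+B_2+\ln\frac1\beta\Big)+A_1\tau^{-2}+B_1.$$
This implies (7). Letting $\beta\to0$ shows that $\mathcal N(\epsilon)$ is almost surely finite. Taking $\epsilon=1,\frac12,\frac13,\dots$ proves the first claim. □

The constant $A$ depends on the problem only through $L$, $L_d$ and $D$. The bound $K$ on the restoration steps enters only through $B$, which is independent of $\epsilon$. The exponent of $1/\epsilon$ in (7) is $(3q-2)/(q-1)$, as for tuned stochastic gradient methods [19,20], although Algorithm 1 uses none of $q$, $\sigma$, $L$ and $\epsilon$.

For $q=2$, the order $\sigma^2\epsilon^{-4}$ cannot be improved uniformly in the dimension under Assumption 4. Indeed, $\Omega(L\Delta\sigma^2\epsilon^{-4})$ oracle calls are needed in the worst case to reach an $\epsilon$-stationary point of an $L$-smooth function with initial gap $\Delta$, for small $\epsilon$ ([13], Theorems 1 and 3). The oracle there returns the exact function value and an unbiased gradient estimate of variance at most $\sigma^2$. Algorithm 1 with $N=1$ and $L_d=0$ fits this model, with at most two calls per iteration. For a fixed finite sum and very small $\epsilon$, full or variance-reduced gradients are of course cheaper.

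For subsampled gradients, Assumptions 3 and 4 can be met without any further condition on the noise.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let every $\nabla\phi_i$ be $L_d$-Lipschitz, and let $\kappa<\infty$. Take $d_k=\nabla f_{I_k}(x_k)$, with $I_k=I_{k-1}$ for $k\notin\mathcal R$.*

*(i) Fix $b\in\{1,\dots,N\}$. If at fresh iterations $I_k$ is drawn uniformly among the sets of size $b$, independently of the past, then Theorem 2 holds with $q=2$ and $\sigma^2=2L_dD/b$.*

*(ii) If the fresh iterations use $\{1\},\dots,\{N\}$ cyclically, then $\nabla f_N(x_k)\to0$ for every realization.*

**Proof.** Assumption 3 clearly holds. The descent lemma and $\phi_i\ge f_{low}$ give $\|\nabla\phi_i\|^2\le2L_d(\phi_i-f_{low})$. Hence
$$\frac1N\sum_{i=1}^N\|\nabla\phi_i(x_k)\|^2\le2L_dD.\tag{9}$$
The mean of a uniform sample of size $b$ is unbiased, and its variance is at most $1/b$ times the left side of (9). This proves (i).

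For (ii), Theorem 1 gives $Q_j\to0$ along $\mathcal R$. All but finitely many runs are regular, so by (6) the distance between consecutive fresh iterates tends to zero. Every index is used in any $N$ consecutive fresh iterations. Lemma 2(ii) therefore yields $\max_iQ(u_j,\nabla\phi_i(x_j))\to0$ along $\mathcal R$. By (9),
$$\|u_j\|^2=\frac1N\sum_{i=1}^Nu_j^T\nabla\phi_i(x_j)\le2\sqrt{2L_dD}\,\max_iQ(u_j,\nabla\phi_i(x_j))\to0.$$
Thus $\mathcal U(a)<\infty$ for every $a>0$, and Lemma 4 applies. □

### 3.3. Results for the Original Acceptance Test

We now take $\kappa=\infty$. Retention is an admissible sampling rule in the algorithm of [12], so the next theorem applies to that algorithm.

**Theorem 3.** *Let Assumptions 1–3 hold and let $\kappa=\infty$.*

*(i) If (2) holds at fresh iterations for some $\nu>0$ and some $\pi>0$, then $\nabla f_N(x_k)\to0$ almost surely.*

*(ii) If Assumption 4 holds with $q=2$, then $\limsup_k\|\nabla f_N(x_k)\|\le\sigma\sqrt{\eta_1/(1-\eta_1)}$ almost surely.*

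**Proof.** (i) Fix $a>0$ and let $\mathcal E_k=\{k\in\mathcal R,\ \|u_k\|>a,\ c\nu\delta_k\le a/2\}$. By Lemma 2(iii), Lemma 5 applies with $\tau=(1-\eta_1)a/6$ and $\alpha=\pi$. Since $\delta_k\to0$, we get $\mathcal U(a)<\infty$ almost surely. Apply Lemma 4 and let $a\downarrow0$ along a sequence.

(ii) Fix $a>\sigma\sqrt{\eta_1/(1-\eta_1)}$, so that $\zeta=1-\eta_1-\eta_1\sigma^2/a^2>0$. On $\mathcal E_k=\{k\in\mathcal R,\ \|u_k\|>a\}$, set $Z_k=Q_k/\|u_k\|$. As in (8),
$$\zeta\|u_k\|^2\le\mathbb E_k[u_k^Td_k-\eta_1\|d_k\|^2]\le\|u_k\|\big(\mathbb E_k[Z_k^2]\big)^{1/2}(2\|u_k\|+\sigma).$$
Lemma 5 applies with $\tau=a$ and $\alpha=\zeta^2(2+\sigma/a)^{-2}$. Hence $\mathcal U(a)<\infty$ almost surely, and we conclude by Lemma 4. □

Our last theorem assumes nothing about the estimates. Let $e_k$ be the smallest median of the conditional law of $\|d_k-u_k\|$ given $\mathcal F_{k-1}$. The proof follows the martingale scheme of [1]. Related bounds for the first visit to a neighborhood of stationarity are given in [6].

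**Theorem 4.** *Let Assumptions 1 and 2 hold and let $\kappa=\infty$. Then, almost surely,*
$$\limsup_{k\to\infty}\|\nabla f_N(x_k)\|\le\max\Big\{1,\frac{\eta_1}{1-\eta_1}\Big\}\limsup_{k\to\infty}e_k.$$

**Proof.** A martingale with uniformly bounded increments almost surely either has a finite limit or is unbounded in both directions ([21], Theorem 4.3.1). In particular, it tends to $-\infty$ with probability zero.

Fix rationals $t>0$ and $a>ct$. It suffices to show that $\limsup_k\|u_k\|\le a$ almost surely on $E=\{\limsup_ke_k<t\}$. Define
$$\xi_k=\mathbb 1_{\{\|d_k-u_k\|\le t\}},\qquad\pi_k=\mathbb E_k[\xi_k],\qquad\chi_k=\mathbb 1_{\{\|u_k\|\ge a\}}.$$
On $E$ we have $\pi_k\ge1/2$ for all large $k$.

If $\chi_k\xi_k=1$, Lemma 2 gives $\|d_k\|\ge Q_k\ge\tau:=(1-\eta_1)(a-ct)/3$. By Lemma 3 and $\delta_k\to0$, all but finitely many such iterations are successful. At most $K$ successful iterations precede $T$. Each later one with $\chi_k\xi_k=1$ reduces $f_N$ by at least $\eta_1\tau\delta_k$. Therefore $\sum_k\delta_k\chi_k\xi_k<\infty$.

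On $E\cap\{\sum_k\delta_k\chi_k=\infty\}$, the martingale $\sum_{j\le k}\delta_j\chi_j(\xi_j-\pi_j)$ thus tends to $-\infty$. Hence
$$\sum_k\delta_k\chi_k<\infty\quad\text{almost surely on }E.\tag{10}$$

Next, suppose that $E$ occurs and $\chi_k=1$ for all large $k$. Only finitely many iterations are capped, so for large $k$
$$\log_\gamma(\delta_{k+1}/\delta_k)\ge2\xi_k-1\ge2(\xi_k-\pi_k).$$
Since $\delta_k\to0$, the martingale $\sum_{j\le k}(\xi_j-\pi_j)$ tends to $-\infty$. Consequently, $\chi_k=0$ infinitely often, almost surely on $E$.

For large $k$, let $j\le k$ be the last index with $\chi_j=0$. Then
$$\|u_k\|\le a+L\delta_j+L\sum_{i>j}\delta_i\chi_i.$$
As $k\to\infty$ we have $j\to\infty$, and (10) gives the claim. □

By Chebyshev's inequality, $e_k^2\le2\,\mathbb E_k\|d_k-u_k\|^2$. Thus Theorem 4 also gives a guarantee for the implementation $\mathrm{SIRTR}_{\rm nop}$, which is outside the theory of [12].

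**Corollary 2.** *Let Assumptions 1 and 2 hold and let $\kappa=\infty$. Then $\nabla f_N(x_k)\to0$ almost surely in each of the following cases.*

*(i) Condition (2) holds for all $k$ with $\pi=1/2$.*

*(ii) Every $\nabla\phi_i$ is $L_d$-Lipschitz, and $d_k$ is the SAGA estimate*
$$d_k=\nabla\phi_{i_k}(x_k)-\nabla\phi_{i_k}(v_{k,i_k})+\frac1N\sum_{i=1}^N\nabla\phi_i(v_{k,i}).$$
*Here $i_k$ is uniform and independent of the past, $v_{0,i}=x_0$, $v_{k+1,i_k}=x_k$, and $v_{k+1,i}=v_{k,i}$ for $i\ne i_k$.*

**Proof.** By Theorem 4 it suffices to show that $e_k\to0$. In case (i), $e_k\le\nu\delta_k\to0$.

In case (ii), let $\rho_{k,i}=\|x_k-v_{k,i}\|$, which is $\mathcal F_{k-1}$-measurable. Then $e_k\le2L_d\max_i\rho_{k,i}$ and $\rho_{k+1,i}\le\mathbb 1_{\{i_k\ne i\}}\rho_{k,i}+\delta_k$. Young's inequality gives
$$\mathbb E[\rho_{k+1,i}^2]\le(1-N^{-2})\,\mathbb E[\rho_{k,i}^2]+(1+N)\,\mathbb E[\delta_k^2].$$
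By Lemma 1(iii), $\sum_k\mathbb E[\rho_{k,i}^2]<\infty$. Hence $\rho_{k,i}\to0$ almost surely for each $i$. □

Case (i) contains ([12], Theorem 3). It needs neither the second accuracy event, nor conditional independence, nor the upper bound on the losses.

## 4. Illustration by Examples

In all examples $N_0=N$ and $f_N(x)=\frac12\|x\|^2+\text{const}$. Thus (4) is the acceptance test, and for $d_k\neq0$

$$f_N(x_k)-f_N(x_k+p_k)=\delta_k\frac{x_k^Td_k}{\|d_k\|}-\frac{\delta_k^2}{2}.\tag{11}$$

**Example 1 (clipping cannot be dropped).** Let $\kappa=\infty$, $n=2$, $N\ge2$ and $\phi_i(x)=\frac12\|x-a_i\|^2$, where $a_i=(0,1)$ for $i<N$ and $a_N=(0,1-N)$. Start from
$$x_0=(s,0),\qquad s=\frac1{N-1}\sqrt{\frac{\eta_1}{1-\eta_1}}.$$
For every nonempty proper subset $I$, we have $d=\nabla f_I(x_0)=(s,t)$ with $|t|\ge1/(N-1)$. Hence $x_0^Td=s^2\le\eta_1\|d\|^2$, and the step is rejected by (11).

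So the original method never leaves the non-stationary point $x_0$, under any sampling rule that uses at most $N-1$ gradients per iteration. For $N=2$ and uniform singletons we have $\sigma=1$, and Theorem 3(ii) holds with equality.

**Example 2 (retention cannot be dropped).** We use the random series argument of [5]. Let $n=1$, $1\le m<N/2$ and $\phi_i(x)=\frac12(x-a_i)^2$, where $a_i=-(N-m)/m$ for $i\le m$ and $a_i=1$ for $i>m$. Take any $\kappa$, $x_0=1/2$ and $d_k=\phi_{i_k}'(x_k)$, with a new independent uniform index at every iteration.

Let $\xi_k=\mathbb 1_{\{i_k\le m\}}$ and $W_k=\sum_{j<k}(2\xi_j-1)$. If $x_k\in[\frac14,\frac34]$ and $\xi_k=0$, the step is rejected. By the strong law of large numbers, $\sum_k\gamma^{W_k}$ is almost surely finite. Choose $R$ with $\mathbb P(\sum_k\gamma^{W_k}\le R)>0$, and then $l$ with $\delta_0\gamma^{-l}R\le1/4$.

By independence, with positive probability we have both $\xi_0=\dots=\xi_{l-1}=0$ and $\sum_{k\ge l}\gamma^{W_k-W_l}\le R$. On this event, induction gives
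$$\delta_k\le\delta_0\gamma^{W_k},\qquad\Big|x_k-\frac12\Big|\le\delta_0\sum_{l\le j<k}\gamma^{W_j}\le\frac14$$
for all $k$. The gradient therefore stays at least $1/4$.

The argument is unchanged if $d_k$ is replaced by the exact gradient whenever $\xi_k=1$. Since $m/N$ can be arbitrarily close to $1/2$, the median in Theorem 4 cannot be replaced by any lower quantile.

**Example 3 (the constant in Theorem 4).** Let $\kappa=\infty$, $n=N=1$ and $x_0=1$. Take $d_k=0$ if $\eta_1\le1/2$, and $d_k=1/\eta_1$ otherwise. Every step is rejected by (4) and (11). Hence $\|u_k\|=1=c\,e_k$ for all $k$, and Theorem 4 holds with equality.

## 5. Conclusions

For losses that are bounded below and have Lipschitz gradients, SIRTR with sample retention and a clipped model gradient drives the gradient to zero almost surely using a single component gradient per iteration. Its total number of iterations with gradient norm above $\epsilon$ is $O(\epsilon^{-2}+\sigma^2\epsilon^{-4})$ with high probability, and convergence can fail if either change is omitted. For the original acceptance test, the asymptotic gradient norm is sharply controlled by the median of the gradient error.

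The analysis relies on the restoration phase ending after a bounded number of successful iterations, after which each iteration evaluates all $N$ losses. We leave open whether comparable results hold when the function values remain noisy, as in the minimization of an expectation.
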